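# Balancing cascades for individualized surgery scheduling: the exact price of booking one patient at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Machine learning can supply a duration distribution for every surgical case. The optimization models that turn these distributions into start times use the day's complete case list, yet a patient being booked would like a start time at once. We determine how much must be lost by giving one. We consider one operating room that serves patients in booking order, with patient-specific convex waiting penalties, an idle cost rate $\alpha>0$, an overtime rate $\phi\ge0$, and no hard limit on appointment times. Durations are independent and otherwise arbitrary, provided expected costs are finite. The infimum, over all sequential rules, of the worst-case ratio between the rule's expected cost and the optimal cost for the complete list is exactly $1/(1-e^{-u})$, where $u\in(0,1]$ solves $u+\phi e^{-u}/(\alpha+\phi)=1$. Without overtime cost, this is $e/(e-1)\approx1.58$. An explicit deterministic rule, the balancing cascade, comes arbitrarily close to this ratio for any number of patients. The same ratio is exact for distributionally robust scheduling with known marginals and unknown dependence, and for a term-by-term robust formulation. In contrast, booking at a fixed quantile has no bounded ratio.

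**Keywords** Operations research · Surgery scheduling · Individualized learning · Competitive analysis · Robust optimization · Distributionally robust optimization

## 1 Introduction

Detailed health records allow a hospital to forecast each surgery by its own probability distribution. Dean et al. [6] showed how to build such distributions with quantile regression forests (QRF) [16] and use them in expected value optimization, robust optimization (RO), and distributionally robust optimization (DRO). They closed by asking how forecasts should shape a schedule when waiting, idle, and overtime costs differ, how the choice of quantiles trades idling against waiting, and what happens under other penalties.

These questions matter most at the moment of booking. When all patients share one distribution, a template can be computed in advance. When every patient has a different distribution, the optimal start time of an early case depends on patients who have not yet been referred. We therefore ask how well a hospital can do if it fixes each start time before learning anything about later patients, including how many there will be.

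The problem with a complete list is well studied [2, 7], and simple rules for it have long been sought [4]. Constant allowances are asymptotically optimal for identical patients [20]. Closed forms exist for some robust and moment-based models [15, 17], but they use information about the rest of the list. Among sequential approaches, [10] assumes a probability model for future demand, while [1, 3] book as early as prescribed waiting limits allow. The closest work to ours is by Kemper, Klaassen and Mandjes [13], who minimize each successive patient's loss. This gives a quantile of the previous completion time under linear loss and its mean under quadratic loss. To our knowledge, no sequential rule has been shown to come within a constant factor of the optimal total cost for arbitrary heterogeneous distributions.

We give such a rule and determine the best possible factor. For one room serving patients in booking order, with independent durations and a common positive idle cost rate, the factor depends only on the ratio of the overtime rate to the idle rate. It is $e/(e-1)$ without overtime cost and about $1.87$ when the two rates are equal. The guarantee allows a different convex waiting penalty for each patient. Under linear penalties, the simplest version of the rule books each patient at an *expectile* [18] of the previous completion time, and it has ratio 2 without overtime cost. The same factors hold for DRO over all couplings of the forecasts, and for the term-by-term RO formulation of [6] with an idle term added.

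Several of our tools have antecedents. Balancing two opposing costs gives a factor of 2 in inventory control [14] and in packet acknowledgment [9]. Exponential weights give $e/(e-1)$ in rent-or-buy problems [12], on which our lower bound is modeled. The idea of bounding the optimum through a whole family of threshold rules appears in [11], and convex orders are used for appointment sequencing in [5]. Our proof adds two things. The first is a comparison between any two schedules that is controlled by expected idle times alone. The second is a cascade of balancing equations that allows many auxiliary schedules to be charged, together, only once to the optimum.

Section 2 describes the model, and Section 3 constructs the cascade. Section 4 gives its guarantees in the three formulations, together with matching lower bounds. Section 5 contains a numerical illustration, and Section 6 concludes. Proofs are in Appendix A.

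## 2 The surgery scheduling model

One operating room serves patients $1,\dots,n$ in the order in which they are booked. Patient $i$ has features $\xi_i$ and a random duration $z_i\ge0$ with distribution $F_i=F(\cdot\mid\xi_i)$. Write $Z=(z_1,\dots,z_n)$. A *schedule* is a vector $a$ of appointment times $0=a_1\le\dots\le a_n$, all fixed before the day begins. The allowances are $x_i=a_{i+1}-a_i$. The actual start and completion times are

$$B_1=0,\qquad C_i=B_i+z_i,\qquad B_{i+1}=\max\{C_i,a_{i+1}\}.$$

For a closing time $T>0$, the waiting times, idle times, and overtime are

$$w_i=(C_{i-1}-a_i)^+,\qquad s_i=(a_i-C_{i-1})^+,\qquad l=(C_n-T)^+ .$$

The cost of the day is

$$f(a,Z)=\sum_{i=2}^n\big(\psi_i(w_i)+\alpha s_i\big)+\phi l, \tag{1}$$

where $\alpha>0$, $\phi\ge0$, and each $\psi_i:[0,\infty)\to[0,\infty)$ is convex and nondecreasing with $\psi_i(0)=0$. Whenever we take expectations, we assume that $z_i$ and $\psi_i(z_1+\dots+z_{i-1})$ are integrable. Every schedule then has finite expected cost.

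Since $w_i=B_i-a_i$ and the idle times telescope,

$$f(a,Z)=\sum_{i=2}^n\psi_i(B_i-a_i)+\alpha\Big(B_n-\sum_{i<n}z_i\Big)+\phi(C_n-T)^+ . \tag{2}$$

Each $B_i$ is a maximum of affine functions of $a$, so $f$ is convex in $a$.

Taking $\psi_i(w)=w$ and $\alpha=1$ gives the cost with idle times in [6], whose base model has $\alpha=0$. Unlike [6], we do not require $a_n\le T$. A case may be booked late, and overtime is then charged.

A *day* is a finite list of patients with their forecasts and penalties. A *formulation* assigns an objective $H(a)$ to each schedule of each day. The main example is $H(a)=E[f(a,Z)]$ with independent durations. Let $H^*$ be the infimum of $H$ over the day's schedules.

A *sequential rule* chooses $a_i$ using only $\alpha,\phi,T$ and the data of patients $1,\dots,i$. It is *$c$-competitive* if $H(a)\le cH^*$ on every day. For a randomized rule, $H(a)$ is averaged over the rule's random choices. The *price of sequential booking* is the infimum of the values $c$ for which a $c$-competitive rule exists.

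## 3 Conditional distributions and the balancing cascade

There are two obvious ways to book from individualized forecasts. One is to read each allowance from the patient's own distribution. The other is to book at a quantile of the previous completion time. Neither has a bounded ratio.

**Proposition 1** *Consider expected cost with independent durations, $\psi_i(w)=w$, $\alpha=1$, and $\phi=0$. Let $n\ge3$.*

*(i) Every deterministic rule that sets $x_i$ as a function of $F_i$ alone has ratio at least $\sqrt{n-1}/2$ on some day with at most $n$ patients.*

*(ii) For fixed $\theta\in(0,1)$, the rule that sets $a_i$ to a $\theta$-quantile of $C_{i-1}$ has ratio at least $(1-\theta)(n-1)/2$ on some day with $n$ patients.*

The proof is given in Appendix A.1.

Both rules can leave an early delay in the system for the rest of the day. A successful rule must keep adding slack while waiting persists. We construct one for any formulation with a convex set of schedules and a convex objective of the form

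$$H(a)=G(a)+\alpha I(a)+\phi O(a),\qquad G=\sum_{i=2}^nG_i,\quad I=\sum_{i=2}^nI_i .$$

The terms $G_i$, $I_i$, and $O$ are finite and nonnegative, and they measure waiting cost, idle time, and overtime. Both $G_i$ and $I_i$ depend only on the first $i$ patients and their appointments. We need two conditions, which are verified for each formulation in Section 4.

**Condition 1** Given the first $i-1$ patients and their appointments, there is a time $\underline a_i$ such that every $a_i\ge\underline a_i$ is feasible. On this half-line, $G_i$ is continuous and nonincreasing in $a_i$, while $I_i$ is continuous, nondecreasing, unbounded, and zero at $\underline a_i$.

Call a schedule *proper* if $a_i\ge\underline a_i$ for all $i\ge2$. For two schedules $a$ and $a^*$, define

$$D_i=\max_{1\le j\le i}\ \sum_{r=2}^{j}\big(I_r(a)-I_r(a^*)\big). \tag{3}$$

Thus $D_1=0$, and $D_i$ is the largest lead in cumulative idle time that $a$ has held over $a^*$ so far.

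**Condition 2** For every proper schedule $a$ and every schedule $a^*$:

(a) if $D_i>D_{i-1}$, then $G_i(a)\le G_i(a^*)$;

(b) $O(a)\le O(a^*)+D_n$.

Next we fix the constants. Put $\Lambda=\alpha+\phi$ and $\kappa=\phi/\Lambda<1$. For an integer $K\ge1$, let $u_K$ and $u$ be the solutions in $(0,1]$ of

$$u_K+\kappa(1+u_K/K)^{-K}=1,\qquad u+\kappa e^{-u}=1. \tag{4}$$

Each left side is strictly increasing on $[0,\infty)$, is less than 1 at zero, and is at least 1 at one. The solutions therefore exist and are unique. Define

$$\rho_K=\frac1{1-(1+u_K/K)^{-K}},\qquad \rho=\frac1{1-e^{-u}} . \tag{5}$$

Since $(1+t/K)^{-K}\to e^{-t}$ uniformly on $[0,1]$, we have $u_K\to u$ and $\rho_K\to\rho$. Finally, set

$$h=\frac{\Lambda u_K}{K},\qquad q=1+\frac h\Lambda,\qquad p_k=\frac{(q-1)q^{k-1}}{q^K-1},\quad k=1,\dots,K .$$

The weights $p_k$ are positive and sum to one.

**The $K$-level balancing cascade.** Maintain auxiliary schedules $a^1,\dots,a^K$, each with $a_1^k=0$. When patient $i\ge2$ is booked, take $k=1,\dots,K$ in turn. Choose $a_i^k$ as the earliest time, at or after the time $\underline a_i$ of schedule $a^k$, for which

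$$G_i(a^k)\le h\sum_{r=1}^{k}I_i(a^r). \tag{6}$$

Then give the patient the appointment

$$\bar a_i=\sum_{k=1}^Kp_k\,a_i^k .$$

By Condition 1, the earliest time exists and every $a^k$ is proper. If $I_i(a^k)>0$, the chosen time is strictly later than $\underline a_i$, so continuity gives equality in Eq. 6. The rule is deterministic and sequential, and it uses neither $n$ nor $T$.

The first level balances waiting cost against idle time. Each later level tolerates the waiting already paid for by the levels below it and balances only the excess.

**Lemma 1** *Under Conditions 1 and 2, for every day and every schedule $a^*$,*

$$H(\bar a)\le\rho_K\big(G(a^*)+\alpha I(a^*)\big)+\phi\,O(a^*). \tag{7}$$

*If $\phi=0$ and $\bar I=\frac1K\sum_kI(a^k)$, then also*

$$\alpha\bar I\le H^*\le H(\bar a)\le\rho_K\,\alpha\bar I. \tag{8}$$

The proof is given in Appendix A.2.

Note that the benchmark's overtime enters Eq. 7 with no loss. When $\phi=0$, Eq. 8 shows that the cascade also certifies its own quality, without computing the optimal schedule.

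## 4 Individualized sequential booking under uncertainty

We treat expected cost in Section 4.1, RO in Section 4.2, and DRO in Section 4.3. Section 4.4 considers forecast error and other forms of dependence.

### 4.1 Expected value optimization

Let $H(a)=E[f(a,Z)]$, with

$$G_i=E[\psi_i(w_i)],\qquad I_i=E[s_i],\qquad O=E[l].$$

Take $\underline a_i=\operatorname{ess\,inf}C_{i-1}$, which is at least $a_{i-1}$. Condition 1 follows from dominated convergence, because $w_i\le z_1+\dots+z_{i-1}$.

Condition 2 is less evident, since it draws a conclusion about waiting distributions from expected idle times. For integrable variables, write $X\preceq Y$ if $E[g(X)]\le E[g(Y)]$ for every nondecreasing convex $g$. Call the durations *comonotone* if $z_i=F_i^{-1}(U)$ for a single uniform variable $U$ on $(0,1)$. Stars denote quantities under $a^*$.

**Lemma 2** *Let the durations be independent, or let them be comonotone. For every proper schedule $a$ and every schedule $a^*$,*

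$$B_i\preceq B_i^*+D_i\quad\text{and}\quad C_i\preceq C_i^*+D_i,\qquad i=1,\dots,n .$$

*If $D_i>D_{i-1}$, then $a_i\ge a_i^*+D_i$ and $w_i\preceq w_i^*$. In particular, Condition 2 holds.*

The proof is given in Appendix A.3. Lemmas 1 and 2 together prove our main guarantee.

**Theorem 1** *In the expected value formulation with independent durations, the $K$-level cascade satisfies Eq. 7 on every day. It is therefore $\rho_K$-competitive.*

Each booking takes $K$ convolutions and $K$ one-dimensional searches. For $K=1$ and $\psi_i(w)=\beta_iw$ with $\beta_i>0$, the rule is the single equation

$$\beta_i\,E[(C_{i-1}-a_i)^+]=\sqrt{\alpha(\alpha+\phi)}\;E[(a_i-C_{i-1})^+]. \tag{9}$$

Its solution is an expectile of $C_{i-1}$, and its ratio is at most $\rho_1=1+\sqrt{1+\phi/\alpha}$.

No sequential rule improves on the limit of these guarantees.

**Theorem 2** *Fix $\alpha>0$, $\phi\ge0$, $T>0$, and $\beta>0$. In the expected value formulation, no deterministic or randomized sequential rule is $c$-competitive for any $c<\rho$. This holds even if $\psi_i(w)=\beta w$ for all $i$ and only the first duration is random. Hence the price of sequential booking with independent durations is exactly $\rho$.*

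*If instead $\alpha=0<\phi$, no sequential rule is $c$-competitive for any finite $c$.*

The proof is given in Appendix A.4.

The benchmark schedules in that proof satisfy $a_n\le T$. The last assertion therefore applies to the base model of [6]. If overtime is charged and idle time is not, a bounded ratio requires information about later patients.

### 4.2 Robust optimization

The RO model of [6] describes uncertainty through bounds on partial sums. Suppose that booking patient $i$ reveals a lower bound $\underline z_i\ge0$ on $z_i$ and upper bounds $\Gamma_{k,i}$ on $z_k+\dots+z_i$ for $k\le i$. These bounds are not revised later. The completion time of patient $i$ is then at most

$$\overline C_i=\max_{k\le i}\,(a_k+\Gamma_{k,i}).$$

Following [6], we bound each cost term separately, and we treat idle time in the same way. Over schedules with $x_i\ge\underline z_i$ for $i<n$, the objective is

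$$H(a)=\sum_{i=2}^n\Big[\psi_i\big((\overline C_{i-1}-a_i)^+\big)+\alpha\,(x_{i-1}-\underline z_{i-1})\Big]+\phi\,(\overline C_n-T)^+ . \tag{10}$$

This function is convex and bounds $f(a,Z)$ throughout the uncertainty set. Its three kinds of terms define $G_i$, $\alpha I_i$, and $\phi O$.

**Theorem 3** *For formulation Eq. 10, the $K$-level cascade satisfies Eq. 7. No deterministic or randomized sequential rule is $c$-competitive with $c<\rho$ on all days with linear waiting penalties. Hence the price of sequential booking is exactly $\rho$.*

The proof is given in Appendix A.5.

### 4.3 Distributionally robust optimization

Individual forecasts say nothing about dependence between patients. Let $\mathcal P$ be the set of all joint laws with marginals $F_1,\dots,F_n$, and take

$$H(a)=\sup_{P\in\mathcal P}E_P[f(a,Z)]. \tag{11}$$

This is the ambiguity set of [6] with all quantiles specified.

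A sequential rule might appear to need later patients in order to identify the worst law. The next lemma shows that it does not. It applies the classical extremal property of comonotone sums [8].

**Lemma 3** *For every schedule, the comonotone law attains the supremum in Eq. 11.*

The proof is given in Appendix A.6.

Thus Eq. 11 is an expected cost under the comonotone law, whose first $i$ coordinates depend only on $F_1,\dots,F_i$. Lemmas 1 and 2 apply to this law. Theorem 2 also applies, because $\mathcal P$ has one element when only one duration is random. This proves the following result.

**Theorem 4** *For formulation Eq. 11, the $K$-level cascade computed under the comonotone law is $\rho_K$-competitive. No deterministic or randomized sequential rule is $c$-competitive with $c<\rho$. Hence the price of sequential booking is exactly $\rho$.*

### 4.4 Estimated distributions and other dependence

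In practice, the cascade is run on estimates $\hat F_i=\hat F(\cdot\mid\xi_i)$, such as those from a QRF. Their errors enter the guarantee additively.

**Proposition 2** *Suppose that each $\psi_i$ is $\beta_i$-Lipschitz, and that the cascade is run on distributions $\hat F_i$ on $[0,\infty)$ with finite means. In the formulations of Theorems 1 and 4, its true cost satisfies*

$$H(\bar a)\le\rho_KH^*+(\rho_K+1)\sum_{i=1}^n\Big(\alpha+\phi+\sum_{j>i}\beta_j\Big)\int_0^\infty|\hat F_i(z)-F_i(z)|\,dz .$$

The proof is given in Appendix A.7.

For a fixed day, the last term vanishes whenever the true and estimated distributions share a bounded range and the estimates are consistent.

Finally, suppose that the durations have an arbitrary joint law and that the rule is told the joint law of the patients seen so far. A constant guarantee survives when waiting and idle rates are equal, but not uniformly over all rates.

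**Proposition 3** *Consider expected cost under arbitrary joint laws, with $\psi_i(w)=\beta w$.*

*(i) If $\beta=\alpha$, the rule $a_{i+1}=E[C_i]$ is $(2+\phi/\alpha)$-competitive.*

*(ii) If $\phi=0$ and $\epsilon=\beta/\alpha\in(0,1)$, no sequential rule is $c$-competitive for $c<(1-\epsilon^2)/(2\epsilon)$.*

The proof is given in Appendix A.8.

The rule in part (i) is the one derived in [13] for quadratic loss. Part (ii) shows that Theorem 1 needs some assumption on dependence.

## 5 Numerical illustration

Table 1 evaluates Eqs. 4 and 5. Ten levels recover most of the gap between the expectile rule and the best possible ratio.

**Table 1** Guarantees of the cascade and the exact price of sequential booking

| $\phi/\alpha$ | $\rho_1$ | $\rho_2$ | $\rho_{10}$ | $\rho$ |
|---|---|---|---|---|
| 0 | 2.00 | 1.80 | 1.63 | 1.58 |
| 1 | 2.41 | 2.15 | 1.93 | 1.87 |
| 3 | 3.00 | 2.66 | 2.35 | 2.27 |

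For a worked example, let $\psi_i(w)=w$, $\alpha=1$, and $\phi=0$. The first surgery takes one or two hours with equal probability, and each later surgery takes one hour. Let $y_i=a_i-(i-1)$ be the accumulated buffer. For nondecreasing buffers in $[0,1]$,

$$G_i=(1-y_i)/2,\qquad I_i=(y_i-y_{i-1})/2 .$$

An optimal schedule inserts the whole hour at once and costs $1/2$.

With $K=1$, the buffers are $1/2,\,3/4,\,7/8,\dots$, and the cost tends to $1$ as $n$ grows. With $K=2$, the auxiliary schedules follow

$$y_i^1=(2+y_{i-1}^1)/3,\qquad y_i^2=(2y_i^1+y_{i-1}^2)/3,$$

and their weights are $2/5$ and $3/5$. The quoted buffers are $8/15,\,4/5,\,124/135,\dots$, and the cost tends to $0.9$. The guarantees $2$ and $1.8$ are thus both reached in the limit.

## 6 Conclusion

Individualized forecasts make each optimal start time depend on the whole case list. We have shown that giving up this information costs a factor of exactly $\rho$ in the worst case. This holds for expected cost with independent durations, for the robust formulation Eq. 10, and for DRO with known marginals. The results also address the question in [6] about trading idling against waiting. No fixed quantile of the previous completion time gives a bounded ratio, whereas the expectile in Eq. 9 does.

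Our analysis assumes that patients are served in booking order and that the closing time is enforced only through overtime cost. It does not cover the exact percentile objective of [6] or ambiguity sets given by finitely many quantiles. These cases, and an evaluation of the cascade on hospital data, remain for future work.

## A: Proofs

For an integrable variable $X$, define

$$\pi_X(t)=E[\max\{X,t\}],\qquad Q_X(r)=\int_r^1F_X^{-1}(s)\,ds,\quad 0<r<1 .$$

We use two standard facts; see [19, Section 4.A] and [8].

**(F1)** The following are equivalent: $X\preceq Y$; $\pi_X\le\pi_Y$ everywhere; $Q_X\le Q_Y$ everywhere.

**(F2)** $Q_{X+Y}\le Q_X+Q_Y$, with equality if $X$ and $Y$ are nondecreasing functions of the same uniform variable.

### A.1: Proof of Proposition 1

Let $z_1$ equal 1 with probability $p$ and 0 otherwise, and let all later durations be zero. Booking every later patient at time 1 costs $1-p$.

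For (i), the rule must give zero allowance to a duration that is surely zero. Otherwise it has positive cost on a day of two such patients, where $H^*=0$. Take $p=(n-1)^{-1/2}$ and $y=\min\{x_1,1\}$.

With two patients, the rule costs at least $(1-p)y$, while $H^*\le p$. With $n$ patients, it costs at least $(1-p)y+(1-y)/p$, while $H^*\le1-p$. The two ratios sum to at least

$$\frac{(1-p)y}{p}+y+\frac{1-y}{p}=\frac1p ,$$

so one of them is at least $\sqrt{n-1}/2$.

For (ii), take $p=(1-\theta)/2$. By induction, $C_i=z_1$ and every appointment is at time zero. The cost is $(n-1)p$, while $H^*\le1$. ∎

### A.2: Proof of Lemma 1

Write $G^*,I^*,O^*$ for the values at $a^*$, and let $D_i^k$ be Eq. 3 for the pair $(a^k,a^*)$. The main step is the inequality

$$h\sum_{k=1}^K\big(D_i^k-D_{i-1}^k\big)\le G_i(a^*),\qquad i=2,\dots,n. \tag{12}$$

Since $I_i(a^*)\ge0$, every level satisfies

$$0\le D_i^k-D_{i-1}^k\le I_i(a^k).$$

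If all these increments vanish, Eq. 12 holds. Otherwise, let $k$ be the highest level with a positive increment. Then $I_i(a^k)>0$, so Eq. 6 is an equality at level $k$. Using Condition 2(a) in the last step,

$$h\sum_{r=1}^K\big(D_i^r-D_{i-1}^r\big)\le h\sum_{r=1}^kI_i(a^r)=G_i(a^k)\le G_i(a^*).$$

This proves Eq. 12. Summing over $i$ and writing $D^k=D_n^k$ gives

$$h\sum_{k=1}^KD^k\le G^*. \tag{13}$$

By Eq. 3, Condition 2(b), and Eq. 6, respectively,

$$I(a^k)\le I^*+D^k,\qquad O(a^k)\le O^*+D^k,\qquad G(a^k)\le h\sum_{r\le k}I(a^r). \tag{14}$$

Therefore

$$H(a^k)\le(\alpha+kh)I^*+\phi O^*+\Lambda D^k+h\sum_{r\le k}D^r .$$

Put $P_k=\sum_{r\ge k}p_r=(q^K-q^{k-1})/(q^K-1)$. Convexity of $H$ yields

$$H(\bar a)\le\Big(\alpha+h\sum_kkp_k\Big)I^*+\phi O^*+\sum_k(\Lambda p_k+hP_k)D^k. \tag{15}$$

Since $\Lambda(q-1)=h$ and $\rho_K=q^K/(q^K-1)$, we have

$$\Lambda p_k+hP_k=h\rho_K\qquad\text{for every }k. \tag{16}$$

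By Eq. 13, the last sum in Eq. 15 is at most $\rho_KG^*$.

Summing Eq. 16 over $k$ gives $\Lambda+h\sum_kkp_k=\rho_K\Lambda u_K$. Equation 4 says that $\Lambda u_K=\alpha+\phi/\rho_K$. Hence $\alpha+h\sum_kkp_k=\rho_K\alpha$, which proves Eq. 7.

If $\phi=0$, then $h=\alpha/K$. Equations 13 and 14 give $\alpha\bar I\le\alpha I^*+G^*=H(a^*)$ for every $a^*$. Convexity and Eqs. 14 and 16 give

$$H(\bar a)\le\sum_k(\alpha p_k+hP_k)\,I(a^k)=\rho_K\,\alpha\bar I .$$

This proves Eq. 8. ∎

### A.3: Proof of Lemma 2

Since $B_i=\sum_{j<i}z_j+\sum_{j=2}^is_j$, we have

$$E[B_i]-E[B_i^*]=\sum_{j=2}^i\big(I_j(a)-I_j(a^*)\big)\le D_i, \tag{17}$$

with equality if $D_i>D_{i-1}$.

We prove the two comparisons by induction, starting from $B_1=B_1^*=D_1=0$. Suppose that $B_i\preceq B_i^*+D_i$.

If the durations are independent, $z_i$ is independent of both start times. Conditioning on $z_i$ gives $C_i\preceq C_i^*+D_i$. If they are comonotone, then $B_i$, $B_i^*$, and $z_i$ are nondecreasing functions of $U$. By (F1) and (F2),

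$$Q_{C_i}=Q_{B_i}+Q_{z_i}\le Q_{B_i^*+D_i}+Q_{z_i}=Q_{C_i^*+D_i},$$

and the same conclusion follows.

For $i<n$, put $Y=B_{i+1}^*+D_{i+1}$. Because $\pi_{C_i}$ is nondecreasing and $\pi_{C_i}(a_{i+1})=E[B_{i+1}]$,

$$\pi_{B_{i+1}}(t)=\pi_{C_i}\big(\max\{t,a_{i+1}\}\big)=\max\big\{\pi_{C_i}(t),\,E[B_{i+1}]\big\}.$$

The first entry of the last maximum is at most $\pi_Y(t)$, since $C_i\preceq C_i^*+D_i\le Y$. The second is at most $E[Y]\le\pi_Y(t)$, by Eq. 17. Thus $B_{i+1}\preceq Y$ by (F1), which completes the induction.

Now suppose that $D_i>D_{i-1}$, and take $t=a_i^*+D_i$. Since $B_i^*+D_i\ge t$ and Eq. 17 is an equality,

$$E[\max\{B_i,t\}]\le E[\max\{B_i^*+D_i,t\}]=E[B_i^*]+D_i=E[B_i].$$

It follows that $B_i\ge t$ almost surely. Because $a$ is proper,

$$\operatorname{ess\,inf}B_i=\max\{\underline a_i,a_i\}=a_i .$$

Hence $a_i\ge a_i^*+D_i$, and

$$w_i=B_i-a_i\le B_i-D_i-a_i^*\preceq B_i^*-a_i^*=w_i^* .$$

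Applying the nondecreasing convex function $w\mapsto\psi_i(w^+)$ gives Condition 2(a). Finally,

$$O(a)\le E[(C_n^*+D_n-T)^+]\le O(a^*)+D_n,$$

which is Condition 2(b). ∎

### A.4: Proof of Theorem 2

We allow $\alpha\ge0$ with $\Lambda>0$, and rescale time so that $T=1$. Suppose that a rule is $c$-competitive. Increasing $c$ preserves this property, so it suffices to consider $c>1$.

Let $z_1$ equal 1 with probability $\epsilon$ and 0 otherwise, and let $z_2=z_3=\dots=0$. Put $\gamma=\beta\epsilon$, with $\epsilon$ small enough that $\gamma<\Lambda$. Let $a_2,a_3,\dots$ be the appointments that the rule gives on this sequence. Define

$$y_j=E[\min\{a_j,1\}],\qquad R_n=\gamma\sum_{j=2}^n(1-y_j),\qquad t_n=(n-1)\gamma,$$

where the expectation is over the rule's randomness. Since $w_j\ge(z_1-a_j)^+$, patients $2,\dots,n$ incur expected waiting cost at least $R_n$. We consider two ways in which the day can end.

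*The list ends after patient $n\ge2$.* Total idle time is at least $a_n-z_1$. Booking patients $2,\dots,n$ at time 1 costs at most $\alpha$. Hence

$$R_n+\alpha y_n\le c\alpha+\alpha\epsilon. \tag{18}$$

The nondecreasing sequence $R_n$ is therefore bounded, so $y_n\to1$. Passing to the limit in Eq. 18 gives

$$R_n\le(c-1)\alpha+\alpha\epsilon\qquad\text{for all }n. \tag{19}$$

*Patient $n\ge2$ is followed by one last patient of duration 1.* Now overtime is at least $a_n$ as well, so the rule costs at least $R_n+\Lambda y_n-\alpha\epsilon$. Booking everyone at time zero costs $n\gamma+\phi\epsilon$. With $\eta=(c\beta+c\phi+\alpha)\epsilon$, we obtain

$$R_n+\Lambda y_n\le ct_n+\eta. \tag{20}$$

To combine these bounds, let

$$\Delta_n=ct_n-R_n+\eta+\Lambda(c-1),\qquad n\ge1,$$

where $R_1=0$. For $n\ge2$, Eq. 20 gives

$$\Delta_n-\Delta_{n-1}=\gamma(c-1+y_n)\le\gamma\Delta_n/\Lambda .$$

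Thus $\Delta_n\le\Delta_1(1-\gamma/\Lambda)^{-(n-1)}$. Since $R_n=ct_n+\Delta_1-\Delta_n$, Eq. 19 implies

$$ct_n+\Delta_1\Big(1-(1-\gamma/\Lambda)^{-(n-1)}\Big)\le(c-1)\alpha+\alpha\epsilon .$$

Put $v=\ln\frac c{c-1}$. Let $\epsilon\to0$ and choose $n$ so that $t_n\to\Lambda v$. Then $\Delta_1\to\Lambda(c-1)$ and the power tends to $e^v=c/(c-1)$. In the limit,

$$\Lambda(cv-1)\le\alpha(c-1). \tag{21}$$

If $\alpha=0$, this is impossible, since $v=-\ln(1-1/c)>1/c$.

If $\alpha>0$, divide Eq. 21 by $c\Lambda$ and use $1/c=1-e^{-v}$. This gives $v+\kappa e^{-v}\le1$. By Eq. 4, $v\le u$, and therefore $c\ge\rho$. Theorem 1 and $\rho_K\to\rho$ show that the price equals $\rho$. ∎

### A.5: Proof of Theorem 3

Take $\underline a_i=a_{i-1}+\underline z_{i-1}$. Then $I_i=a_i-\underline a_i$, and Condition 1 holds.

The sums in Eq. 3 telescope, so $D_i=\max_{j\le i}(a_j-a_j^*)$. Consequently $\overline C_i\le\overline C_i^{\,*}+D_i$, which gives Condition 2(b). If $D_i>D_{i-1}$, then $a_i=a_i^*+D_i$. Hence $\overline C_{i-1}-a_i\le\overline C_{i-1}^{\,*}-a_i^*$, which gives Condition 2(a). Lemma 1 now proves the upper bound.

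For the lower bound, scale time so that $T=1$. Take $\underline z_i=0$, $\psi_i(w)=\epsilon w$, $\Gamma_{1,i}=1$, and $\Gamma_{k,i}=0$ for $k\ge2$. Define $y_j,R_n,t_n,\eta$ as in Appendix A.4, with $\beta=1$ and $\gamma=\epsilon$.

If the list ends after patient $n$, the rule costs at least $R_n+\alpha y_n$. Booking all later patients at time 1 costs $\alpha$. Thus Eq. 18 holds.

Alternatively, append one patient with $\Gamma_{k,n+1}=1$ for every $k\le n+1$. The overtime term is then $\phi a_{n+1}\ge\phi a_n$, so the rule costs at least $R_n+\Lambda y_n$. Booking everyone at time zero costs $n\gamma$. Thus Eq. 20 holds.

The rest of Appendix A.4 uses only these two inequalities, and it gives $c\ge\rho$. ∎

### A.6: Proof of Lemma 3

Fix a schedule and $P\in\mathcal P$, and let tildes denote quantities under the comonotone law. We have $B_1=\tilde B_1=0$. If $B_i\preceq\tilde B_i$, then (F1) and (F2) give

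$$Q_{C_i}\le Q_{B_i}+Q_{z_i}\le Q_{\tilde B_i}+Q_{\tilde z_i}=Q_{\tilde C_i},$$

so $C_i\preceq\tilde C_i$. Taking the maximum with the constant $a_{i+1}$ preserves $\preceq$, so $B_{i+1}\preceq\tilde B_{i+1}$.

In Eq. 2, the expectation of $\sum_{i<n}z_i$ is fixed by the marginals. Every other term is a nondecreasing convex function of one $B_i$ or of $C_n$, with $\psi_i$ extended by zero to negative arguments. The expectation of each such term is therefore largest under the comonotone law. ∎

### A.7: Proof of Proposition 2

Increasing $z_i$ by $\delta$ increases $C_n$ and each $B_j$, $j>i$, by an amount in $[0,\delta]$. It changes total idle time by at most $\delta$. Hence $f$ is Lipschitz in $z_i$ with constant $L_i=\alpha+\phi+\sum_{j>i}\beta_j$.

Couple $z_i=F_i^{-1}(U_i)$ with $\hat z_i=\hat F_i^{-1}(U_i)$. Take the $U_i$ independent for Theorem 1 and all equal for Theorem 4. Then $E|z_i-\hat z_i|=\int|F_i-\hat F_i|$. The estimated objective $\hat H$ therefore satisfies

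$$\sup_a|H(a)-\hat H(a)|\le\mathcal E:=\sum_iL_i\int|F_i-\hat F_i| .$$

Applying the relevant theorem to $\hat H$ gives

$$H(\bar a)\le\hat H(\bar a)+\mathcal E\le\rho_K\inf_a\hat H(a)+\mathcal E\le\rho_KH^*+(\rho_K+1)\mathcal E .$$

∎

### A.8: Proof of Proposition 3

For (i), the rule makes $E[w_i]=E[s_i]$, so $H(a)=2\alpha I(a)+\phi O(a)$. Fix $a^*$ and put $d_i=\max_{j\le i}(a_j-a_j^*)$. For every outcome, $B_i\le B_i^*+d_i$ and $C_i\le C_i^*+d_i$. Hence

$$a_{i+1}=E[C_i]\le E[C_i^*]+d_i\le a_{i+1}^*+E[w_{i+1}^*]+d_i .$$

Thus $d_{i+1}\le d_i+E[w_{i+1}^*]$, and so $d_n\le G(a^*)/\alpha$. Since $I(a)\le I(a^*)+d_n$ and $O(a)\le O(a^*)+d_n$,

$$H(a)\le2\alpha I(a^*)+(2+\phi/\alpha)\,G(a^*)+\phi O(a^*),$$

which proves (i).

For (ii), scale costs so that $\alpha=1$ and $\beta=\epsilon$. Let $A$ be an event of probability $p=\epsilon^2$. Take $z_1=1-\mathbf 1_A$, $z_2=\mathbf 1_A$, and $z_j=0$ for $j\ge3$. Consider a $c$-competitive rule and put $y=\min\{a_2,1\}$.

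With two patients, the rule costs at least $\epsilon(1-p)(1-y)$, while choosing $a_2=1$ costs $p$. Thus $(1-p)(1-E[y])\le c\epsilon$.

Now take $n$ with $(n-2)\epsilon p\ge1$. Under the rule, $C_2$ equals $M=\max\{a_2,1\}$ off $A$ and $M+y$ on $A$. Put $b=(a_n-M)^+$. Off $A$, idle time is at least $b$. On $A$, each patient $j\ge3$ waits at least $(y-b)^+$. The rule therefore costs at least

$$(1-p)b+(n-2)\epsilon p\,(y-b)^+\ge(1-p)y .$$

Choosing $a_2=0$ and $a_j=1$ for $j\ge3$ costs at most $\epsilon$. Thus $(1-p)E[y]\le c\epsilon$. Adding the two inequalities gives $1-\epsilon^2\le2c\epsilon$. ∎
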